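# How far may a root wander? A series test for distributed root tracking over time-varying networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic stochastic approximation with expanding truncations can track a moving root even if the regression function fades far from that root. It requires, however, that the unpredictable moves of the root be summable. We determine what can replace summability. Let the $k$-th move have norm at most $\delta_k$, put $D_k=1+\delta_1+\dots+\delta_k$, and let $l$ be the dimension. We assume a common Lyapunov function, equicontinuous local functions, a jointly connected network, and martingale noise of bounded variance. The root follows known dynamics close to translations, from which it departs at a speed with a known bound $o(1/\log k)$. The agents may choose where to observe.

Then one algorithm tracks all such roots almost surely **if and only if $\sum_k D_k^{-l}=\infty$**. Necessity holds already for any fixed, known, square-integrable regression function with Gaussian noise. We obtain the corresponding test for slowly varying Gaussian drift. For bounded regression functions whose restoring force decays no faster than $r^{-\beta}$, and $\delta_k=k^{\alpha-1}$ with $0<\alpha<1$, tracking is possible exactly when $\alpha\le\max\{1/l,1/(2\beta)\}$.

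**Keywords:** Dynamic stochastic approximation, Distributed algorithm, Random search, Topological degree

## 1 Introduction

In a root-tracking problem, a network of agents observes noisy values of time-varying local functions and must follow the root of their average. The centralized problem goes back to Dupač [1]. The results known to us that let the root drift without bound rely on global structure. They assume a restoring force that grows linearly with the distance to the root [1–3], or a trend from a prescribed class [4]. Distributed online optimization relies on convexity in the same way [5]. Such structure is absent in source seeking and in redescending estimation, where the regression function is almost zero far from its root.

Expanding truncations cover these cases. Building on [6, 7], Fu, Chen and Zhao [8] proved convergence over time-varying networks under a Lyapunov condition that allows arbitrarily fast fading. Their algorithm resets a straying estimate to the open-loop prediction of the root. This works because they assume summable dynamic noise, which keeps the root at a bounded distance from that prediction [8, Lemma 1].

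It is natural to ask whether the restriction belongs to the algorithm or to the problem. *How far may the root wander from its open-loop prediction before no algorithm can track it?* We have not found this question in the literature.

We answer it for martingale noise and slowly moving roots, under the assumptions in Section 3.1.

- For bounded moves, the exact condition is that the reciprocal volumes of the balls the root can reach have a divergent sum. The root may thus travel a distance $k^{1/l}$, or even $(k\log k)^{1/l}$, but not $k^{1/l+\varepsilon}$.
- For Gaussian moves, the same test holds with the standard deviation in place of the path length. It is always met in dimensions one and two, and can fail from dimension three on.
- A restoring force of order $r^{-\beta}$ raises the critical exponent above $1/l$ exactly when $\beta<l/2$.

Several ingredients are borrowed. The role of reciprocal volume is familiar from Koopman's random search formula and from searches of expanding areas [9, 10], where a detector is given. Our search counter is of the cumulative-sum type used in [11]. Certifying zeros by degree is standard in numerical analysis [12, 13], and restarts on shrinking balls are standard in stochastic optimization [14]. Dimension-dependent tracking transitions in a different, Bayesian, model are studied in [15].

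Here no detector is given. The regression function is unknown, changes at every step, and may be as small far from the root as near it. Moreover, false candidates must be discarded without losing even a logarithmic factor in time, since that would change the series.

Section 2 formulates the problem and gives the algorithm. Section 3 states the assumptions and results. Section 4 contains auxiliary lemmas, and Section 5 proves the theorems. Section 6 gives an example, and Section 7 concludes.

## 2 Problem formulation and algorithm

### 2.1 Problem formulation

Agents $1,\dots,N$ communicate at time $k$ over a digraph with edge set $\mathcal E(k)$. Agent $i$ has a local function $f_{i,k}:\mathbb R^l\to\mathbb R^l$, and

$$f_k=\frac1N\sum_{i=1}^N f_{i,k},\qquad f_k(\theta_k)=0,\qquad \theta_{k+1}=g_k(\theta_k)+\xi_{k+1}. \tag{1}$$

The maps $g_k$ are known. Unless stated otherwise, the graphs and the objects in (1) are deterministic.

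At time $k\ge1$, agent $i$ selects a point $q_{i,k}$ and observes

$$O_{i,k}=f_{i,k}(q_{i,k})+\epsilon_{i,k}.$$

It then exchanges messages with its neighbors and outputs an estimate $x_{i,k}$. An *algorithm* is any measurable rule for these actions, possibly using private random numbers. It *tracks* the root if $\max_i\|x_{i,k}-\theta_k\|\to0$. It *loses* the root if $\min_i\|x_{i,k}-\theta_k\|\to\infty$.

The agents know sequences $\delta_k>0$ and $\gamma_k\ge0$ such that

$$\|\xi_k\|\le\delta_k,\qquad \|g_k(x)-g_k(\theta_k)-(x-\theta_k)\|\le\gamma_k\|x-\theta_k\|\quad\forall x. \tag{2}$$

Set

$$D_k=1+\sum_{s=1}^k\delta_s,\qquad \lambda_k=\sup_{s\ge k}(\delta_{s+1}+\gamma_sD_s).$$

Starting from a common point $c_0$, all agents compute the open-loop prediction $c_{k+1}=g_k(c_k)$. What remains to be estimated is the *deviation* $y_k=\theta_k-c_k$.

### 2.2 Algorithm

The algorithm is built from four procedures. They use a resolution $m\ge2$, a repetition number $L$ and a radius $R$. Put

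$$Q=[-2,2]^l,\qquad \Gamma=Q\cap m^{-1}\mathbb Z^l,\qquad M=|\Gamma|=(4m+1)^l,\qquad n=n(m)=m^2M^2.$$

**Poll at $z$.** At the starting time $k$, every agent observes at $c_k+z$. It then draws two independent uniform numbers in $[0,1]$, a tag and a seed. For $m$ steps, each agent passes on two items:

- the triple (tag, observation, seed) with the largest tag it has seen;
- the largest observation norm it has seen.

The result is the observation $Y$ in the surviving triple and the largest norm $S$. The surviving seed, split into independent parts, supplies the random choices needed to start the next poll.

**Test at $z$.** Make $n$ polls at $z+U_1,\dots,z+U_n$, with each $U_s$ drawn uniformly from $\Gamma$. From the results $(Y_s,S_s)$ form

$$T(u)=\frac Mn\sum_{s=1}^nY_s\,\mathbb I_{[U_s=u]},\qquad u\in\Gamma,$$

and extend $T$ to $Q$ by multilinear interpolation. The test returns a *point* and a *margin*. The point is $p=z+\arg\min_{u\in\Gamma}\|T(u)\|$. The margin is $\mu=\min_{\partial Q}\|T\|$ if

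$$\frac1n\sum_{s=1}^nS_s^2\le m,\qquad 0\notin T(\partial Q),\qquad \deg(T,Q,0)\ne0, \tag{3}$$

and is $\mu=0$ otherwise. If the first condition in (3) fails, we say that the test is *vetoed*.

**Evaluation of $z$.** Make $L$ tests at $z$. Return the $\lceil L/2\rceil$-th largest margin $\hat\mu$, and a coordinatewise median $\hat p$ of the points of those tests whose margin is at least $\hat\mu$.

**Search.** Draw a threshold $\tau$, equal to $2^{-h}$ with probability $2^{-h}$ for $h\ge1$. Set a counter to zero, and repeat the following $L$ times.

1. If the counter is zero, draw a new center uniformly from $[-R,R]^l$.
2. Test the current center. If $\mu\ge\tau$, increase the counter by one. Otherwise decrease it by one, unless it is already zero.

Return the last center tested.

All ties are broken by a fixed rule. The procedures are scheduled as follows. Let $\Lambda(m)=m^{l+1}n(m)$, and choose a nondecreasing integer sequence $m(k)\to\infty$, with $m(k)\ge2$, such that

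$$\Lambda(m(k))\,\lambda_k\log k\to0, \tag{4}$$

$$\sum_k\frac1{\Lambda(m(k))\,D_k^l}=\infty. \tag{5}$$

This is possible whenever $\lambda_k\log k\to0$ and $\sum_kD_k^{-l}=\infty$. Indeed, keep $m(k)=m$ on a block of times over which $\sum D_k^{-l}\ge\Lambda(m)$. Extend the block until $\Lambda(m+1)\lambda_k\log k\le1/m$ at all later times, and then pass to $m+1$.

Time is divided into phases starting at $2=t_1<t_2<\cdots$. Phase $j$ uses

$$m_j=m(t_j),\qquad L_j=\lceil\log t_j\rceil,\qquad R_j=m_jD_{t_j}.$$

Each agent enters the phase with an *incumbent* $\hat y_j$, where $\hat y_1=0$, and outputs $x_{i,k}=c_k+\hat y_j$ throughout the phase. The phase has three steps.

1. Make one poll at $0$ in which each triple also carries its originator's incumbent, and adopt the surviving incumbent.
2. Run a search, and call its result the *challenger*.
3. Evaluate the incumbent and the challenger. Let $\hat y_{j+1}$ be the point $\hat p$ of the evaluation with the larger $\hat\mu$.

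The phase length is deterministic:

$$t_{j+1}-t_j=m_j\big(1+3L_jn(m_j)\big)\le4m_jn(m_j)L_j. \tag{6}$$

We comment on the design. A small value of $T$ is no evidence of a root, since the function may have faded, whereas a nonzero degree is evidence. The grid is sampled at random so that all its points see the same time average of the functions $f_k$. The veto guards against large local functions that cancel in the average. The threshold is random because the strength of the signal is unknown.

Messages consist of $O(l)$ real numbers. Only one observation per agent is used in a poll, so the agents probe away from their estimates on a set of times of density zero.

**Remark 1.** The algorithm of [8] cannot track if $\|y_k\|\to\infty$. If it truncates finitely often, then $x_{i,k}-c_k$ is bounded. Otherwise $x_{i,k}=c_k$ infinitely often.

## 3 Assumptions and results

### 3.1 Assumptions

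**A1** There is a $C^1$ function $v$, with $v(0)=0$ and $v>0$ elsewhere, such that for all $0<r_1<r_2$,

$$\sup_k\ \sup_{r_1\le\|u\|\le r_2}f_k(\theta_k+u)^T\nabla v(u)<0.$$

**A2** The family $\{f_{i,k}\}$ is uniformly equicontinuous on $\mathbb R^l$, and $\sup_{i,k}\|f_{i,k}(\theta_k)\|<\infty$.

**A3** There are a strongly connected digraph on the agents and an integer $B$ such that each edge of this digraph belongs to $\mathcal E(k)\cup\dots\cup\mathcal E(k+B-1)$ for every $k$.

**A4** Let $\mathcal F_k$ be generated by everything that precedes the observations at time $k$, including the points $q_{i,k}$. Then $E[\epsilon_{i,k}\mid\mathcal F_k]=0$ and $E[\|\epsilon_{i,k}\|^2\mid\mathcal F_k]\le\sigma^2$.

**A5** The bounds (2) hold, $\sum_k\gamma_k<\infty$, and $\lambda_k\log k\to0$.

The agents do not know $v$, $N$, $B$, $\sigma$ or the modulus of continuity.

A1 is the Lyapunov condition of [8], with the sign of $v$ fixed and without the condition on its level sets. A2 and A3 are the regularity and connectivity conditions of [8]; we need no doubly stochastic weights. A4 replaces the pathwise noise condition of [8], for the reason given in Remark 2.

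The next condition is used only in Theorem 3. It implies A1 with $v(u)=\|u\|^2$.

**A6($\beta$)** The functions $f_{i,k}$ are uniformly bounded, and for some $\kappa>0$,

$$u^Tf_k(\theta_k+u)\le-\kappa\|u\|^2(1+\|u\|^2)^{-(1+\beta)/2}\qquad\forall u,k.$$

For the negative results, let $F:\mathbb R^l\to\mathbb R^l$ be continuous and not identically zero, with $F(0)=0$. The *$F$-problem* has $g_k(x)=x$, $f_{i,k}(x)=F(x-\theta_k)$, and independent standard Gaussian noise. In this problem, the algorithm may know $F$ and may pool all observations. The functions

$$F_\infty(u)=-u\,e^{-\|u\|^2/2},\qquad F_\beta(u)=-u\,(1+\|u\|^2)^{-(1+\beta)/2}\quad(\beta>0)$$

give problems satisfying A1, A2 and A4. The second also satisfies A6($\beta$).

### 3.2 Main results

**Theorem 1.**

i) *If $\sum_kD_k^{-l}=\infty$, then the algorithm of Section 2.2 tracks the root almost surely in every problem satisfying A1–A5. The estimates of all agents coincide for large $k$.*

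ii) *Let $\sum_kD_k^{-l}<\infty$, and consider the $F$-problem with any $F\in L^2$. For every algorithm and every $\eta>0$, there is a trajectory with $\|\xi_k\|\le\delta_k$ on which the root is lost with probability at least $1-\eta$. If $\theta_0$ is prescribed and known, there is still such a trajectory on which the root is lost with positive probability.*

**Theorem 2.** *Let the $g_k$ be translations and let $\theta_0$ be fixed. Let the $\xi_k$ be independent $\mathcal N(0,\delta_k^2\mathbf I_l)$ vectors, independent of the agents' random numbers, with $\delta_k(\log k)^{3/2}\to0$. Redefine*

$$D_k=\Big(1+\sum_{s=1}^k\delta_s^2\Big)^{1/2},\qquad\lambda_k=\sup_{s>k}\delta_s\sqrt{\log s}.$$

i) *If $\sum_kD_k^{-l}=\infty$ and A1–A4 hold conditionally on the trajectory, then the algorithm of Section 2.2 tracks the root almost surely.*

ii) *If $\sum_kD_k^{-l}<\infty$, then in every $F$-problem with $F\in L^2$, every algorithm loses the root with positive probability.*

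In Theorem 2 we have $D_k^2=O(k)$, so the series always diverges for $l\le2$. For $\delta_k=k^{-a}$ with $a>0$, it diverges exactly when $a\ge\frac12-\frac1l$.

**Theorem 3.** *Let $0<\alpha<1$ and $\beta>0$. Consider the problems satisfying A2–A4 and A6($\beta$) in which the $g_k$ are translations and $\|\xi_k\|\le k^{\alpha-1}$. There is an algorithm that tracks the root almost surely in all of them if and only if*

$$\alpha\le\max\Big\{\frac1l,\frac1{2\beta}\Big\}.$$

**Remark 2.** The noise condition of [8] concerns only the stretches that start at a bounded distance from the root. When $D_k\to\infty$, control of the noise near the root is not enough. Take a unit vector $e$, roots $\theta_k^\pm=\pm D_ke$, and functions $f^\pm_{i,k}(x)=\theta_k^\pm-x$. Let the observation at $q$ be $\theta_k^+-q$ if $e^Tq>0$, and $\theta_k^--q$ otherwise. In either problem the noise vanishes at distances less than $D_k$ from the root. Yet the two problems produce identical observations.

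We first record what A5 says about the deviation. Put

$$\Delta_j=\max_{t_j\le k\le t_{j+1}}\|y_k-y_{t_j}\|.$$

**Lemma 1.** *A5 implies $\|y_k\|=O(D_k)$ and $\|y_{k+1}-y_k\|=O(\lambda_k)$. The latter bound and (4) imply $\Delta_j\to0$.*

*Proof.* Taking $x=c_k$ in (2) gives $\|y_{k+1}-y_k\|\le\gamma_k\|y_k\|+\delta_{k+1}$. Hence $\|y_k\|\le(\|y_0\|+D_k)\prod_s(1+\gamma_s)$, and both bounds follow. Since $\lambda_k$ is nonincreasing, (6) gives $\Delta_j=O(\Lambda(m_j)\lambda_{t_j}\log t_j)$, which tends to zero by (4). $\square$

## 4 Auxiliary lemmas

Throughout this section we assume A1–A4 and $\Delta_j\to0$. Let $\omega$ be a common nondecreasing modulus of continuity of the $f_{i,k}$. By A2 it can be taken finite everywhere, with $\omega(0+)=0$.

By A3, a maximum reaches all agents within $(N-1)B$ steps. Consider from now on only phases with $m_j>(N-1)B$. After step 1 of the first such phase, all agents hold the same data and make the same decisions. In each poll, $S=\max_i\|O_{i,k}\|$ and $Y=O_{I,k}$, where the owner $I$ of the largest tag is uniform and independent of $\mathcal F_k$ and of the observations at time $k$. For a poll at $z$ we therefore have

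$$E[Y\mid\mathcal F_k]=f_k(c_k+z),\qquad E[\|Y\|^2\mid\mathcal F_k]\le\max_i\|f_{i,k}(c_k+z)\|^2+\sigma^2. \tag{7}$$

By *the past* we mean the first common incumbent, the subsequent poll results $(Y,S)$, and the random choices already made. Seeds are drawn after the observations. Hence each new random choice is independent of the past.

**Lemma 2.** *There are constants $b(r_1,r_2)>0$ such that every average*

$$H(u)=\frac1n\sum_{s=1}^nf_{k_s}(\theta_{k_s}+u)$$

*satisfies $\|H(u)\|\ge b(r_1,r_2)$ for $r_1\le\|u\|\le r_2$. The only zero of $H$ is $0$, and $H$ has nonzero degree on every cube containing $0$ in its interior.*

*Proof.* By A1, $H^T\nabla v\le-a$ on the annulus, with $a>0$ independent of the times $k_s$. Take $b$ to be $a$ divided by the maximum of $\|\nabla v\|$ on the annulus. Clearly $H(0)=0$.

Away from $0$, every convex combination of $H$ and $-\nabla v$ has negative inner product with $\nabla v$. So the two maps have the same degree on the cube. The only critical point of $v$ is its minimum at $0$. The gradient of a $C^1$ function has index $1$ at an isolated critical point that is a local minimum [16]. The degree of $H$ is thus $(-1)^l$. $\square$

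Set $\mu_0=\frac12b(1,3\sqrt l)$. In phase $j$, write $y=y_{t_j}$. Call $z$ *good* if $\|z-y\|_\infty\le1$, *near* if $\|z-y\|_\infty\le2$, and *far* if it is not near. A test at $z$ is *$\eta$-correct* if both of the following hold:

- (a) if $\mu\ge\eta$, then $z$ is near and $\|p-y\|\le\eta$;
- (b) if $z$ is good, then $\mu\ge\mu_0$.

**Lemma 3.** *For each $\eta\in(0,1)$ and all sufficiently large $j$, every test of phase $j$ is $\eta$-correct with probability at least $1-\eta$, conditionally on the past and uniformly in its center.*

*Proof.* Fix $0<\rho<\min\{\eta,\mu_0,b(\eta,4\sqrt l)/3\}$. Let $k_1,\dots,k_n$ be the observation times of the test, let $H$ be the corresponding average, and put $e=z-y$. We claim that the following hold with probability tending to one, uniformly in $z$:

$$\text{the test is vetoed, or }\ \sup_{u\in Q}\|T(u)-H(e+u)\|\le\rho; \tag{8}$$

$$\text{if $z$ is good, then the test is not vetoed.} \tag{9}$$

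Define

$$\Phi_s=\max_i\max_{u\in Q}\|f_{i,k_s}(c_{k_s}+z+u)\|,\qquad \Psi_s=\max_i\|\epsilon_{i,k_s}\|.$$

The $\Phi_s$ are determined by $z$. Let a bar denote the root mean square over $s$, and put $\omega_0=\omega(4\sqrt l)$. Since $S_s\le\Phi_s+\Psi_s$ and $\Phi_s\le S_s+\Psi_s+\omega_0$,

$$\bar\Phi-\bar\Psi-\omega_0\le\bar S\le\bar\Phi+\bar\Psi. \tag{10}$$

By A4 and Markov's inequality, $\bar\Psi\le\sqrt m/2$ with probability at least $1-4N\sigma^2/m$.

If $z$ is good, A2 bounds $\bar\Phi$ by a constant, and (10) gives (9). For (8) we distinguish two cases.

*Case 1: $\bar\Phi>2\sqrt m$.* Once $m\ge4\omega_0^2$, the event $\bar\Psi\le\sqrt m/2$ and (10) give $\bar S>\sqrt m$. The test is vetoed.

*Case 2: $\bar\Phi\le2\sqrt m$.* Fix $u\in\Gamma$. By (7), given the past before $U_s$ is drawn, $MY_s\mathbb I_{[U_s=u]}$ has mean $f_{k_s}(c_{k_s}+z+u)$ and second moment at most $M(\Phi_s^2+\sigma^2)$. Orthogonality of martingale differences gives

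$$E\sum_{u\in\Gamma}\Big\|T(u)-\frac1n\sum_{s=1}^nf_{k_s}(c_{k_s}+z+u)\Big\|^2\le\frac{M^2(4m+\sigma^2)}n=\frac{4m+\sigma^2}{m^2}\to0.$$

Since $c_k+z+u=\theta_k+e+u+(y-y_k)$, the average in this display is within $\omega(\Delta_j)$ of $H(e+u)$. Interpolation adds an error of at most $\omega(\sqrt l/m)$. Both errors tend to zero, which proves (8).

It remains to derive (a) and (b) from (8) and (9). We may assume $\omega(\sqrt l/m)\le\rho$.

Suppose $\mu\ge\eta$. Then (3) holds and $\|T\|>\rho$ on $\partial Q$. By (8), $H(e+\cdot)$ has the same nonzero degree as $T$, so it vanishes somewhere in $Q$. Its only zero is $-e$, so $z$ is near. At the grid point closest to $-e$ we have $\|T\|\le2\rho$. Hence $\|T(p-z)\|\le2\rho$, and

$$\|H(p-y)\|\le3\rho<b(\eta,4\sqrt l).$$

As $\|p-y\|\le4\sqrt l$, Lemma 2 gives $\|p-y\|<\eta$. This proves (a).

Suppose $z$ is good. Then $1\le\|e+u\|\le3\sqrt l$ on $\partial Q$, so $\|H(e+u)\|\ge2\mu_0$ there. By (8), (9) and Lemma 2, all conditions in (3) hold and $\mu\ge2\mu_0-\rho\ge\mu_0$. This proves (b). $\square$

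**Lemma 4.** *Let the challengers be chosen by any rule based on the past. Almost surely, if the challenger is good in infinitely many phases, then the root is tracked.*

*Proof.* Fix $0<\eta\le\min\{\mu_0,10^{-5}\}$. By Lemma 3 and successive conditioning, for large $j$ the probability that at least $L_j/4$ tests of a given evaluation are not $\eta$-correct is at most

$$2^{L_j}\eta^{L_j/4}\le\exp(-2L_j)\le t_j^{-2}.$$

By the Borel–Cantelli lemma, almost surely every sufficiently late evaluation has fewer than $L_j/4$ incorrect tests.

Such an evaluation has two properties. First, if its center is good, then $\hat\mu\ge\mu_0$ by (b). Second, if $\hat\mu\ge\mu_0$, then $\|\hat p-y_{t_j}\|_\infty\le\eta$. Indeed, at least $L_j/2$ tests enter the median, so a strict majority of them are correct, and (a) applies to these.

Consequently, in any late phase in which the incumbent or the challenger is good, the winning evaluation has $\hat\mu\ge\mu_0$, and $\|\hat y_{j+1}-y_{t_j}\|_\infty\le\eta$. Since $\eta+\Delta_j\le1$ for large $j$, the next incumbent is good.

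By induction, after one sufficiently late good challenger,

$$\|x_{i,k}-\theta_k\|_\infty\le\eta+\Delta_{j-1}+\Delta_j$$

throughout every later phase $j$. Letting $\eta\to0$ along a sequence finishes the proof. $\square$

**Lemma 5.** *There is $c>0$ such that, for all large $j$ with $\|y_{t_j}\|_\infty\le R_j-2$, the search of phase $j$ returns a good point with conditional probability at least $c\min\{1,L_jR_j^{-l}\}$.*

*Proof.* Drop the index $j$. Fix a possible threshold $\tau_0\le\mu_0$, and condition on $\tau=\tau_0$, which has probability $\tau_0$. Apply Lemma 3 with $\eta=\min\{\tau_0,1/4\}$. Given the past, a test raises the counter with probability at most $1/4$ at a far center, and at least $3/4$ at a good center.

At a far center, a positive counter has drift at most $-1/2$. By optional stopping, the expected number of tests spent on that center is at most $1+\frac14\cdot2\le2$.

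At a good center, $3^{-\text{counter}}$ is a supermartingale while the counter is positive. A newly drawn good center is therefore kept to the end with probability at least $\frac34\cdot\frac23=\frac12$.

Each draw is near with probability $\pi=(2/R)^l$, and good with probability $2^{-l}\pi$. Count the draws up to and including the first near one, or all draws if none is near. Let $K$ be their number, and let $A$ be the event that some draw is near. Summing over the counted draws gives

$$P(A)=\pi\,EK,\qquad P(\text{the first near draw exists and is good})=2^{-l}P(A).$$

On $A^c$, the counted far centers use all $L$ tests. Hence

$$L\,(1-P(A))\le2\,EK=2P(A)/\pi,$$

so $P(A)\ge L\pi/(L\pi+2)\ge\frac13\min\{1,L\pi\}$. The lemma holds with $c=2^{-l}\tau_0/6$. $\square$

## 5 Proofs of the main results

### 5.1 Sufficiency in Theorems 1 and 2

Put $\pi_j=\min\{1,L_jR_j^{-l}\}$. By (6) and the monotonicity of $m(k)$ and $D_k$,

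$$L_jR_j^{-l}\ge\frac{t_{j+1}-t_j}{4\Lambda(m_j)D_{t_j}^l}\ge\frac14\sum_{k=t_j}^{t_{j+1}-1}\frac1{\Lambda(m(k))D_k^l}.$$

Thus $\sum_j\pi_j=\infty$ by (5).

We use Lévy's extension of the Borel–Cantelli lemma [17, §12.15]: adapted events almost surely occur infinitely often if the sum of their conditional probabilities diverges. By this and Lemmas 4 and 5, the root is tracked almost surely provided that $\Delta_j\to0$ and

$$\sum_j\pi_j\,\mathbb I_{[\|y_{t_j}\|_\infty\le R_j-2]}=\infty. \tag{11}$$

*Proof of Theorem 1 i).* Lemma 1 gives $\Delta_j\to0$. It also shows that the indicator in (11) equals one for large $j$, since $R_j/D_{t_j}\to\infty$. Agreement of the estimates was shown at the start of Section 4. $\square$

*Proof of Theorem 2 i).* Here $y_k=y_0+\xi_1+\dots+\xi_k$. Gaussian tail bounds give $\|\xi_{k+1}\|=O(\lambda_k)$ almost surely, and $\lambda_k\log k\to0$. So $\Delta_j\to0$ almost surely by the last part of Lemma 1.

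Let $\chi_j$ be one minus the indicator in (11). Since $E\|y_k\|^2=O(D_k^2)$, we have $E\chi_j\to0$. Therefore

$$\frac{\sum_{j\le h}\pi_j\chi_j}{\sum_{j\le h}\pi_j}\to0\qquad(h\to\infty)$$

in $L^1$, and hence almost surely along a subsequence. This gives (11) for almost every trajectory. Conditioning on the trajectory completes the proof. $\square$

### 5.2 Necessity in Theorems 1–3

The next lemma is a version of the random search formula that holds for arbitrary adaptive algorithms.

**Lemma 6.** *In the $F$-problem, let $(\theta_k)$ be random and independent of the noise and of the agents' random numbers. Suppose that*

$$J=\sum_{k\ge1}\sup_qE\|F(q-\theta_k)\|^2<\infty.$$

*Then every algorithm loses the root with probability at least $\exp(-NJ/2)$.*

*Proof.* Let $P$ be the joint law of the trajectory, the random numbers and the observations. Let $P_0$ be their law when the same algorithm receives pure noise, $O_{i,k}=\epsilon_{i,k}$. Under $P_0$, all $q_{i,k}$ and $x_{i,k}$ are independent of the trajectory.

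The function $\|F\|$ is bounded below by a positive constant on some ball, and any other ball is covered by finitely many translates of this one. So $J<\infty$ implies

$$\sum_k\sup_qP_0(\|\theta_k-q\|\le r)<\infty\qquad\text{for every }r.$$

By independence and the Borel–Cantelli lemma, the event $A$ that the root is lost has $P_0(A)=1$.

Let $\mathcal G_h$ be generated by the trajectory, all random numbers, and the observations up to time $h$. On $\mathcal G_h$, the density of $P$ with respect to $P_0$ is $Z_h=\exp(X_h-V_h/2)$, where

$$X_h=\sum_{k\le h}\sum_iF(q_{i,k}-\theta_k)^TO_{i,k},\qquad V_h=\sum_{k\le h}\sum_i\|F(q_{i,k}-\theta_k)\|^2.$$

Under $P_0$, $X_h$ is a martingale with $E_0X_h^2=E_0V_h\le NJ$. Hence $X_h$ converges almost surely and in $L^2$, and $Z_h$ has an almost sure limit with $E_0\log Z_\infty\ge-NJ/2$.

Fatou's lemma gives $P(G)\ge E_0[Z_\infty\mathbb I_G]$ for $G\in\bigcup_h\mathcal G_h$. The monotone class theorem extends this to the generated $\sigma$-field. By Jensen's inequality,

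$$P(A)\ge E_0Z_\infty\ge\exp(-NJ/2).\qquad\square$$

*Proof of Theorem 1 ii).* Let $W$ be uniform in the unit ball, whose volume is $v_l$. Set $\theta_k=(C+D_k)W$ with $C>0$. Then $\|\xi_k\|\le\delta_k$, and the density of $\theta_k$ is at most $v_l^{-1}(C+D_k)^{-l}$. Hence

$$J\le v_l^{-1}\|F\|_{L^2}^2\sum_k(C+D_k)^{-l},$$

which tends to zero as $C\to\infty$. For large $C$, Lemma 6 gives a loss probability above $1-\eta$. The same is then true for some fixed value of $W$.

If $\theta_0$ is prescribed, take $\theta_k=\theta_0+(D_k-1)W$. Since $\delta_1>0$, we still have $J<\infty$. $\square$

*Proof of Theorem 2 ii).* For $k\ge1$, the density of $\theta_k$ is at most a constant times $(D_k^2-1)^{-l/2}=O(D_k^{-l})$. So $J<\infty$, and Lemma 6 applies. $\square$

*Proof of necessity in Theorem 3.* Suppose $\alpha\min\{2\beta,l\}>1$, and choose $1/\alpha<s<\min\{2\beta,l\}$. Take $F=F_\beta$, $\delta_k=k^{\alpha-1}$ and $\theta_k=r_kW$, where $r_k=C+D_k\ge C+k^\alpha$.

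We have $\|F_\beta(u)\|^2\le(1+\|u\|^2)^{-\beta}$. This bound is radially decreasing, so its integral over a ball of given radius is largest when the ball is centered at $0$. Thus

$$\sup_qE\|F_\beta(q-\theta_k)\|^2\le\frac1{v_lr_k^l}\int_{\|u\|\le r_k}(1+\|u\|^2)^{-\beta}\,du=O(r_k^{-s}).$$

Again $J\to0$ as $C\to\infty$, and Lemma 6 applies. $\square$

### 5.3 Sufficiency in Theorem 3

If $\alpha\le1/l$, Theorem 1 applies. Suppose instead that $\alpha\le1/(2\beta)$. Since A6($\beta$) becomes weaker as $\beta$ grows, we may assume

$$\beta=\frac1{2\alpha}>\frac12.$$

We replace the search by stochastic approximation with *shrinking* truncations.

Choose $m(k)\to\infty$ satisfying (4), with $m(k)\le\log\log k$ for large $k$. Condition (5) is not needed. Let each poll carry a second observation, made at its second time step, and draw tags and seeds after both observations. The first observations serve the phases as before. The second observations also satisfy (7), and serve the following procedure.

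A *stage* with center $z$, radius $r\ge1$ and length $h$ uses $h$ consecutive polls. With $Y_s$ the second result of poll $s$, taken at $z_s$, it computes

$$z_1=z,\qquad z_{s+1}=\Pi(z_s+aY_s),\qquad a=r/\sqrt h,$$

where $\Pi$ is the projection onto the ball of radius $r$ about $z$. It returns $\bar z=h^{-1}\sum_{s\le h}z_s$. Let $k_1,\dots,k_h$ be its observation times, and let $k_{h+1}$ be the corresponding time in the next poll.

**Lemma 7.** *Suppose that $\|z-y_{k_1}\|\le r/2$ and that the path of $y_k$ on $[k_1,k_{h+1}]$ has length at most $r/8$. Then, conditionally on the past,*

$$P\big(\|\bar z-y_{k_{h+1}}\|>r/4\big)\le C_1r^\beta/\sqrt h,$$

*where $C_1$ depends only on the problem.*

*Proof.* All $y_{k_s}$ lie in the ball, so $e_s=z_s-y_{k_s}$ has norm at most $2r$. Since $\Pi$ is nonexpansive,

$$\|e_{s+1}\|^2\le\|e_s+aY_s\|^2+4r\|y_{k_{s+1}}-y_{k_s}\|.$$

By (7) and A6($\beta$), $E\|Y_s\|^2$ is bounded by a constant $V$, and

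$$E[e_s^TY_s]\le-\kappa(5r^2)^{-(1+\beta)/2}E\|e_s\|^2.$$

Summing over $s$ gives

$$2a\kappa(5r^2)^{-(1+\beta)/2}\sum_{s=1}^hE\|e_s\|^2\le\frac{r^2}4+Vr^2+\frac{r^2}2.$$

By convexity, $\bar e=h^{-1}\sum_{s\le h}e_s$ satisfies $E\|\bar e\|^2=O(r^{2+\beta}/\sqrt h)$. Finally, $\|\bar z-y_{k_{h+1}}\|\le\|\bar e\|+r/8$, and Markov's inequality proves the claim. $\square$

For each large integer $\nu$, put $K=2^\nu$ and $w=\lceil\log\nu\rceil$. Let $r_0$ be the largest power of two not exceeding $(Kw^{-4/(1-\alpha)})^\alpha$, and set $h_0=\lceil w^2r_0^{2\beta-1}\rceil$.

The $\nu$-th *descent* begins with the first poll that starts after time $K$. It draws a center uniformly from the ball of radius $wK^\alpha$ about $0$. It then runs stages of radii $r=r_0,r_0/2,\dots,1$ and lengths $h_0r$, each centered at the output of the preceding one. A descent that is unfinished at time $2K$ is abandoned. In each phase, the challenger is the output of the latest descent completed before that phase, or $0$ if there is none.

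We check four facts for large $\nu$. They use $2\alpha\beta=1$ and $\alpha(2\beta-1)=1-\alpha$.

1. *The descent finishes in time.* Polls before time $2K$ last at most $w$ steps. So the descent takes at most $2wh_0r_0\le4w^3r_0^{2\beta}\le4K/w$ steps.

2. *The root moves little.* During the stage of radius $r$, the path of $y_k$ has length at most
$$K^{\alpha-1}wh_0r\le2w^3K^{\alpha-1}r_0^{2\beta-1}r\le2r/w\le r/8.$$

3. *The start is close often enough.* Since $\|y_k\|=O(K^\alpha)$ for $k\le2K$, the initial center is within $r_0/2$ of the deviation with probability
$$\Big(\frac{r_0}{2wK^\alpha}\Big)^l\ge\big(4w^{1+4\alpha/(1-\alpha)}\big)^{-l}.$$

4. *A close start usually succeeds.* The conclusion of Lemma 7 at radius $r$ supplies its first hypothesis at radius $r/2$. Since $\beta>1/2$, the probability that some stage fails after a close start is at most
$$\sum_r\frac{C_1r^\beta}{\sqrt{h_0r}}\le\frac{C_1}w\sum_r\Big(\frac r{r_0}\Big)^{\beta-1/2}=O(1/w).$$

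The $\nu$-th descent therefore ends within $1/4$ of the deviation with conditional probability at least $(\log\nu)^{-C_2}$, for a constant $C_2$. These probabilities have a divergent sum. By Lévy's lemma, almost surely infinitely many descents succeed.

By (6), a phase near time $K$ lasts $o(K)$ steps. So each late descent supplies the challenger of the next phase. Since $\Delta_j\to0$, that challenger is good whenever the descent succeeds. Lemma 4 completes the proof. $\square$

## 6 An example

Consider a source in $\mathbb R^3$ that follows a known course, with unknown moves of norm at most $k^{\alpha-1}$, where $0<\alpha<1$. It generates a field $F(x-\theta_k)$. As in the example of [8], each agent measures one coordinate in Gaussian noise, and the coordinates are shared equally among the agents. Thus $f_k(x)=F(x-\theta_k)/3$.

The positive results apply directly. The negative results also apply, because an agent observing the whole field could discard two coordinates. Theorems 1 and 3 give the following ranges.

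| Field | Decay at distance $r$ | Almost sure tracking is possible exactly for |
|---|---|---|
| $F_{1/2}$ | $r^{-1/2}$ | all $\alpha<1$ |
| $F_1$ | $r^{-1}$ | $\alpha\le1/2$ |
| $F_2$ | $r^{-2}$ | $\alpha\le1/3$ |
| $F_\infty$ | Gaussian | $\alpha\le1/3$ |

An inverse-square field thus allows no more wandering than a field with a Gaussian tail.

## 7 Conclusion

For martingale noise and slowly moving roots, the summability of the dynamic noise in [8] can be replaced by $\sum_kD_k^{-l}=\infty$, and by no weaker condition on the bounds $\delta_k$. When the regression function fades, the limit on tracking is set by the ability to find a lost root again.

The results are asymptotic, and the cost of our test grows exponentially with $l$. Convergence rates remain open, as does an exact series test for tails with $\beta\le l/2$, where we have determined only the critical power.

## 8 Notations

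| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_\infty$ | Euclidean and maximum norms |
| $\mathbb I$ | Indicator function |
| $\deg(T,Q,0)$ | Brouwer degree of $T$ on the interior of $Q$ |
| $c_k$, $y_k$ | Open-loop prediction, and deviation of the root from it |
| $D_k$, $\lambda_k$ | Scales of the size and speed of the deviation |
| $t_j$, $\Delta_j$ | Start of phase $j$, and displacement of the deviation during it |

## References

1. V. Dupač, A dynamic stochastic approximation method. *Ann. Math. Stat.* **36**, 1695–1702 (1965)
2. E. Belitser, P. Serra, Online tracking of a predictable drifting parameter of a time series. arXiv:1306.0325 (2013)
3. S. Khodadadian, Stochastic tracking of drifting affine fixed points. arXiv:2610.25699 (2026)
4. D. Ruppert, A new dynamic stochastic approximation procedure. *Ann. Stat.* **7**, 1179–1195 (1979)
5. S. Shahrampour, A. Jadbabaie, Distributed online optimization in dynamic environments using mirror descent. *IEEE Trans. Autom. Control* **63**, 714–725 (2018)
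6. H.-F. Chen, K. Uosaki, Convergence analysis of dynamic stochastic approximation. *Syst. Control Lett.* **35**, 309–315 (1998)
7. J. Lei, H.-F. Chen, Distributed stochastic approximation algorithm with expanding truncations. *IEEE Trans. Autom. Control* **65**, 664–679 (2020)
8. K. Fu, H.-F. Chen, W. Zhao, Distributed dynamic stochastic approximation algorithm over time-varying networks. *Auton. Intell. Syst.* **1** (2021)
9. B. O. Koopman, *Search and Screening* (Pergamon, 1980)
10. A. R. Washburn, *Search and Detection*, 4th edn. (INFORMS, 2002)
11. L. Lai, H. V. Poor, Y. Xin, G. Georgiadis, Quickest search over multiple sequences. *IEEE Trans. Inform. Theory* **57**, 5375–5386 (2011)
12. F. Stenger, Computing the topological degree of a mapping in $\mathbb R^n$. *Numer. Math.* **25**, 23–38 (1975)
13. P. Franek, M. Krčál, Robust satisfiability of systems of equations. *J. ACM* **62**(4) (2015)
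14. A. Juditsky, Y. Nesterov, Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stoch. Syst.* **4**, 44–80 (2014)
15. E. McCulloch, A. Nahum, Bayesian tracking of a diffusing target in two and three dimensions. arXiv:2609.00144 (2026)
16. H. Amann, A note on degree theory for gradient mappings. *Proc. Amer. Math. Soc.* **85**, 591–595 (1982)
17. D. Williams, *Probability with Martingales* (Cambridge University Press, 1991)
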